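\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lin}{Lin}
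\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Tight Time and Sample Guarantees for Distributionally Robust Sums of Fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust facility location and robust security games require maximizing a $\chi^2$ distributionally robust, or variance regularized, average of $N$ fractions in $M$ variables. Bose, Sinha and Mai come within $\epsilon$ of the global optimum through a mixed-integer cone program with order $M/\epsilon$ binary variables, and they incur further error to reduce $N$. We find an $\epsilon$-optimal decision in time polynomial in both $M$ and $N$, provided that the total Lipschitz constant and the number of linear constraints are bounded. For Pearson radius $\kappa^2$, the remaining factor in the running time is $2^{O(1/\epsilon+\kappa^2/\epsilon^2)}$ for the variance regularized form and $2^{O(1/\epsilon+\ln(1+\kappa^2)/\epsilon^2)}$ for the minimax form. \emph{Both exponents are optimal under Gap-ETH}, jointly in $\epsilon$ and $\kappa$. In particular, the minimax form is the easier one at large radius. We also show that $S$ random samples approximate either objective within $\widetilde O((1+\kappa)/\sqrt S)$, uniformly over decisions and with no dependence on dimension. No weighted subset of the data does better in the worst case, up to logarithmic factors.
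\end{abstract}

\section{Introduction}
Distributionally robust optimization (DRO) protects a decision against errors in the distribution of the data. When the data describe clients or attackers who follow a logit choice model, each of the $N$ observed types contributes one fraction to the objective. The resulting problem is non-convex in its $M$ decision variables, and a stationary point can be far from optimal.

\citet{bose} gave guarantees of near global optimality for this problem. They discretize each variable into $K$ pieces and write the variance regularized objective as a mixed-integer second order cone program (MISOCP) with $MK$ binary variables, at an error of $O(1/K)$ (their Theorem~2). They then shrink the program by clustering or stratified sampling, at an additional error (their Theorems~3 and~4). These guarantees apply once the MISOCP has been solved. That program searches a grid of $(K+1)^M$ points, and it comes with no polynomial time bound even at fixed accuracy.

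Our \emph{first contribution} is an algorithm whose exponent depends on neither $M$ nor $N$ (Theorem~\ref{thm:main}). It solves only convex programs, uses all the data, and satisfies the constraints exactly. It handles the minimax and the variance regularized forms without assuming that they agree.

Our \emph{second contribution} is a sampling guarantee that holds uniformly over decisions (Theorem~\ref{thm:sample}). It involves no cluster radius, no dimension and no lower bound on the variance.

Our \emph{third contribution} is a pair of matching lower bounds. Under Gap-ETH, the exponent of the algorithm has the optimal joint dependence on the accuracy and the radius, for each of the two forms (Theorem~\ref{thm:hard}). The sampling rate is optimal up to logarithms among all weighted subsets (Theorem~\ref{thm:subset}).

\textbf{Related work:}
\citet{pham22} extend the $O(1/K)$ guarantee to non-robust problems with both binary and continuous variables, again through mixed-integer programs. The approximation schemes for sums of fractions of \citet{mittal}, \citet{desir}, \citet{geer} and, most recently, \citet{pham26} are polynomial only for a fixed number of fractions, and they concern non-robust objectives. Our exponent instead contains a Lipschitz constant. For non-convex DRO, gradient methods reach stationary points \citep{jin}, and submodular objectives admit constant-factor approximations \citep{staib}. \citet{dn19} relate DRO to variance regularization, and \citet{dn21} give the rate $S^{-1/2}$, up to logarithms, for sampled $\chi^2$ objectives. The uniform bounds in these two papers depend on the complexity of the loss class. We show that for separable fractions no dependence on $M$ is needed.

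Several of our tools are borrowed. Guessing aggregate quantities and then linearizing is the method used for dense problems by \citet{akk} and \citet{fk}, and \citet{vavasis} exploits the fact that the linearization error is quadratic. Our Gaussian guess is an algorithmic use of the proof of the dual Sudakov inequality \citep[Section~3.3]{lt}. The rounding follows \citet{bf} and \citet{gandhi}. Enumerating heavy coordinates and rounding the others is standard, and was recently used for a different robust objective in \citet{matroid}. Mixing equations with signs to prove hardness is due to \citet{cnn}, and localized chaining with sup-norm covers appears in \citet{sst}.

\section{Background, Notation and a Preliminary Bound}
Vectors are bold and $[N]=\{1,\dots,N\}$. We write $\mu(\bv)$ for the average of the entries of $\bv$, and products of vectors are entrywise. The norms $\|\bv\|_q=\mu(|\bv|^q)^{1/q}$ are \emph{normalized}, so they increase with $q$. We put $\sd(\bv)=\|\bv-\mu(\bv)\one\|_2$. The usual unnormalized norms are $|\bv|_1$ and $|\bv|_2$.

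\textbf{Sums of Fractions}:
Each variable $z_j$, $j\in[M]$, ranges over $[0,1]$ or over $\{0,1\}$. The nonempty feasible set $Z$ is cut out by $r\ge1$ linear constraints $A\bz\le\bb$. Columns of $A$ that belong to binary variables are non-negative. Sample $i\in[N]$ has utility
\[
F_i(\bz)=\frac{\sum_j n_{ij}(z_j)}{\sum_j d_{ij}(z_j)}.
\]
Given positive lower bounds on the denominators and bounds on the utilities, we rescale so that on $Z$ every denominator is at least $1$ and $0\le F_i\le1$. After this rescaling, let $n_{ij}$ and $d_{ij}$ be $\lambda_j$-Lipschitz for all $i$, with known $\lambda_j>0$. The \emph{total Lipschitz constant} is
\[
\Lambda=\max\Big\{1,\ \sum_j\lambda_j\Big\}.
\]
In this normalization, $\sum_j\lambda_j$ is at most the constant hidden in the $O(1/K)$ bound of \citet{bose}.

\textbf{The Two Robust Objectives}:
Fix the regularization parameter $\xi>0$ and put $\kappa^2=2\xi/N$. For $\bF\in\bbR^N$, the variance regularized and minimax objectives of \citet{bose} are
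\begin{align}
\cG(\bF)&=\mu(\bF)-\kappa\sd(\bF)=\min\{\mu(\bw\bF):\mu(\bw)=1,\ \|\bw-\one\|_2\le\kappa\},\tag{\sf VR}\\
\cR(\bF)&=\min\{\mu(\bw\bF):\mu(\bw)=1,\ \|\bw-\one\|_2\le\kappa,\ \bw\ge0\}.\tag{\sf DRO}
\end{align}
Thus $\cG\le\cR\le\mu$. The letter $\Psi$ stands for either objective, and $\Psi(\bz)$ means $\Psi(\bF(\bz))$. A decision in $Z$ is \emph{$\epsilon$-optimal} if its value is at least $\max_Z\Psi-\epsilon$. Our bounds are expressed through
\[
\Pi_{\cG}=\kappa^2,\qquad \Pi_{\cR}=\ln(1+\kappa^2),\qquad
\cE_\Psi(\epsilon,\kappa)=\frac1\epsilon+\frac{\Pi_\Psi}{\epsilon^2}.
\]

\textbf{Profiles}:
The \emph{profile} $\bu(\bz)\in\bbR^{2N}$ lists the $N$ pairs of numerator and denominator. It has the form $\bu(\bz)=\sum_j\bu_j(z_j)$, where $\|\bu_j(t)-\bu_j(t')\|_\infty\le\lambda_j|t-t'|$. Feasible profiles lie in $Q^N$, where $Q=\{(n,d):d\ge1,\ 0\le n\le d\}$. Let $f(n,d)=n/d$, applied pair by pair. For $\bc\in Q^N$, the derivative of $\mu\circ f$ at $\bc$ is
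\[
\Lin_{\bc}(\be)=\frac1N\sum_i\frac{e_i^n-f(c_i)e_i^d}{c_i^d},\qquad\text{and}\qquad|\Lin_{\bc}(\be)|\le2\|\be\|_\infty .
\]
Here the superscripts select the two entries of a pair. Set
\[
(q,\beta)=\begin{cases}(2,\kappa)&\text{if $\Psi=\cG$ or $\kappa\le1$},\\ (2\lceil\ln(1+\kappa^2)\rceil,\,4)&\text{if $\Psi=\cR$ and $\kappa>1$}.\end{cases}
\]

\begin{lemma}\label{lem:expand}
For all $\bv,\bc\in Q^N$,
\[
\big|\Psi(f(\bv))-\Psi(f(\bc))-\Lin_{\bc}(\bv-\bc)\big|\le3\|\bv-\bc\|_q^2+2\beta\|\bv-\bc\|_q .
\]
\end{lemma}
The quadratic term leads to the $1/\epsilon$ in $\cE_\Psi$, and the linear term leads to $\Pi_\Psi/\epsilon^2$. In the minimax form, the constraint $\bw\ge0$ lets us trade the factor $\kappa$ for a norm of order $\ln\kappa$. All proofs are in the appendix.

\section{A Near Globally Optimal Solution in Polynomial Time}
We describe one randomized trial, which is repeated independently, and then turn to applications.

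\textbf{Notation}: For $\epsilon\in(0,1]$ put
\[
\delta=\min\Big\{\frac{\sqrt\epsilon}{25},\frac{\epsilon}{72\beta}\Big\},\qquad
\eta=\frac{\delta^2}{qr\Lambda},\qquad H=\Big\lceil\frac{\Lambda}{\delta^2}\Big\rceil .
\]

\subsection{General Recipe without Integer Variables}
\textbf{Choosing Cells}:
Split the range of a continuous variable $z_j$ into $\lceil\lambda_j/\eta\rceil$ equal closed intervals, called cells. A binary variable has the single cell $\{0,1\}$ if $\lambda_j\le\eta$, and the two cells $\{0\}$ and $\{1\}$ otherwise. Choose one cell per variable, uniformly and independently. Let $\ell_j$ be $\lambda_j$ times the diameter of the chosen cell. Then $\ell_j\le\eta$ and $\sum_j\ell_j\le\Lambda$.

Place a grid $t_{j0}<\dots<t_{jH_j}$ in each chosen cell. It consists of $H+1$ equally spaced points, including the endpoints, in the continuous case, and of the cell itself in the binary case. A \emph{mixture} $\by$ gives a probability vector $\by_j$ on each grid. Define
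\[
\bar z_j(\by)=\sum_ky_{jk}t_{jk},\qquad \bar\bu(\by)=\sum_{j,k}y_{jk}\bu_j(t_{jk}).
\]

\textbf{Guessing the Profile}:
For $k\ge1$ let $\ba_{jk}=\bu_j(t_{jk})-\bu_j(t_{j,k-1})$ and $\omega_{jk}=\lambda_j(t_{jk}-t_{j,k-1})$. Draw independent standard Gaussians $g_{jk}$ and form
\begin{equation}\label{eq:guess}
\widetilde\bc=\sum_j\bu_j(t_{j0})+\frac{\delta}{2\sqrt{q\Lambda}}\sum_j\sum_{k\ge1}g_{jk}\frac{\ba_{jk}}{\sqrt{\omega_{jk}}}.
\end{equation}
Although this guess has $2N$ entries, its chance of being accurate does not decay with $N$ or $M$.

\begin{lemma}\label{lem:guess}
For any grids in the ranges of the variables, any mixture $\by$, any $q\ge2$ and any $\delta>0$,
\[
\Pr\big(\|\widetilde\bc-\bar\bu(\by)\|_q\le\delta\big)\ge\tfrac34\exp(-2q\Lambda^2/\delta^2).
\]
\end{lemma}

\textbf{Concave Program}:
Let $\bc$ be the Euclidean projection of $\widetilde\bc$ onto $Q^N$. Compute a feasible point within $\delta^2$ of the optimal value of
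\begin{equation}\label{eq:cp}\tag{\sf CP}
\begin{aligned}
\max_{\by}\quad&J(\by)=\Lin_{\bc}(\bar\bu(\by)-\bc)-6\|\bar\bu(\by)-\bc\|_q^2-2\beta\|\bar\bu(\by)-\bc\|_q\\
\text{subject to}\quad&\by\text{ is a mixture},\quad A\bar\bz(\by)\le\bb .
\end{aligned}
\end{equation}
This is a concave maximization over a polytope with at most $M(H+1)$ variables, so it takes polynomial time. If it is infeasible, the trial is discarded.

\textbf{Rounding}:
The trial outputs the decision provided by the next lemma.

\begin{lemma}\label{lem:round}
From any feasible point $\by$ of \eqref{eq:cp} one can compute in polynomial time a random $\bz\in Z$ such that $\bu(\bz)-\bar\bu(\by)=\be_1+\be_2$, where
\[
\bbE\be_1=0,\qquad\bbE\|\be_1\|_q^2\le qr\sum_j\ell_j^2,\qquad\|\be_2\|_\infty\le r\max_j\ell_j .
\]
\end{lemma}

The algorithm returns the best output of its trials. Running times count evaluations of $n_{ij}$ and $d_{ij}$ as single operations. The three lemmas give our main result.

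\begin{theorem}\label{thm:main}
Let $\Psi\in\{\cG,\cR\}$, $\epsilon\in(0,1]$ and $\alpha\in(0,1/2)$. With probability at least $1-\alpha$, the best of $\lceil3e^{(r+2)q\Lambda^2/\delta^2}\ln(1/\alpha)\rceil$ trials is an $\epsilon$-optimal decision. The running time is
\[
2^{O(r\Lambda^2\cE_\Psi(\epsilon,\kappa))}\cdot\mathrm{poly}(\text{input size})\cdot\ln(1/\alpha).
\]
The implied constant and the degree of the polynomial are absolute.
\end{theorem}

To compare with \citet{bose}, let $r$ and $\Lambda$ be bounded. Their MISOCP searches $(K+1)^M$ grid points for an error of $O(1/K)$. Theorem~\ref{thm:main} uses $2^{O(K)}$ convex programs for an error of $O(1/K+\sqrt{\Pi_\Psi/K})$, which is again $O(1/K)$ whenever $K\le N/(2\xi)$. No clustering or sampling error is added. The gain is for large $M$; with few variables, searching the grid can be faster.

\subsection{Applications}
The three models of \citet{bose} each have a single budget constraint, so $r=1$.

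\textbf{Bayesian Security Game with Quantal Response}:
Here $F_i=\sum_j\pi_{ij}(z_j)e^{h_{ij}(z_j)}/\sum_je^{h_{ij}(z_j)}$, with the defender's payoffs $\pi_{ij}$ scaled to $[0,1]$. Suppose that $|h_{ij}|\le B_0$ and that $\pi_{ij}$ and $h_{ij}$ are $B_1$-Lipschitz. Multiplying numerator and denominator by $e^{B_0}/M$ gives $\lambda_j=2B_1e^{2B_0}/M$. Hence $\Lambda$ does not depend on the numbers of targets, resources or attacker types, and Theorem~\ref{thm:main} is an efficient additive approximation scheme.

\textbf{Facility Cost Optimization (MC-FCP)}:
Here $F_i=s_i\sum_je^{h_{ij}(z_j)}/(U_i+\sum_je^{h_{ij}(z_j)})$, with demands $s_i\in[0,1]$ and competitor weights $U_i\ge0$. Under the same bounds on $h_{ij}$ we can take $\lambda_j=B_1e^{2B_0}/M$, and the same conclusion holds.

\textbf{Facility Location (MC-FLP)}:
Here $\bz$ is binary and $F_i=s_i\sum_jV_{ij}z_j/(U_i+\sum_jV_{ij}z_j)$. Dividing by $U_i$ gives $\lambda_j=\max_iV_{ij}/U_i$. So $\Lambda$ is bounded, for example, if utilities are bounded and the competitor operates $\Omega(M)$ facilities. Some restriction is necessary. With unbounded weights the model approximates maximum coverage arbitrarily well, and that problem has no additive approximation scheme unless $\mathrm P=\mathrm{NP}$ \citep{feige}.

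\section{Removing the Dependence on the Number of Samples}
For very large data sets one may wish to avoid reading all $N$ samples. Let $I$ be a list of $S$ independent uniform indices from $[N]$. Let $\Psi_I$ be the objective on these samples, with the same $\kappa$. For $\Psi=\cG$ this is the weighted objective of \citet{bose} with a single stratum.

\begin{theorem}\label{thm:sample}
There is an absolute constant $C$ such that, for $\Psi\in\{\cG,\cR\}$ and all $S\ge1$,
\[
\bbE\sup_{\bz\in Z}|\Psi_I(\bz)-\Psi(\bz)|\le\frac{C(1+\kappa)\Lambda\ln^{3/2}(2S)}{\sqrt S}.
\]
\end{theorem}

An $\epsilon$-optimal decision for $\Psi_I$ loses at most $\epsilon$ plus twice this supremum on the full data. By Markov's inequality, $S=\widetilde O((1+\kappa)^2\Lambda^2/\epsilon^2)$ samples followed by Theorem~\ref{thm:main} therefore give a $2\epsilon$-optimal decision with probability at least $2/3$. Given random access to the data, the number of operations does not depend on $N$.

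The clustering bound of \citet{bose} needs clusters of small radius, whose number can be exponential in the dimension of the data. Their sampling bound contains the reciprocal of the empirical standard deviation, and its concentration lemmas concern a decision fixed before sampling. Theorem~\ref{thm:sample} avoids these restrictions. It uses the fractional form, which their MISOCP also requires, in place of Lipschitz continuity in the data.

\section{Matching Lower Bounds}
\textbf{Running Time}:
We assume the randomized Gap Exponential Time Hypothesis (Gap-ETH) \citep{dinur,mr} in the following form. There are constants $a,\gamma>0$ and $D\ge1$ such that no randomized $O(2^{an})$-time algorithm with error at most $1/3$ distinguishes satisfiable 3-CNF formulas on $n$ variables from those in which every assignment violates at least $\gamma n$ clauses, where each variable occurs in at most $D$ clauses. The occurrence bound follows from the usual statement by the linear-size reduction of \citet{py}.

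\begin{theorem}\label{thm:hard}
Under Gap-ETH there is a constant $c>0$ with the following property. Let $\Psi\in\{\cG,\cR\}$. Let $(\epsilon_t,\kappa_t^2)$ be any sequence of positive rational pairs, computable in time $\mathrm{poly}(t)$, with $\epsilon_t\to0$ and $t\le\cE_\Psi(\epsilon_t,\kappa_t)\le2t$ for large $t$. Then no randomized algorithm, given $t$ and an instance with $\kappa=\kappa_t$, finds an $\epsilon_t$-optimal decision with probability $2/3$ in time $2^{ct}\,\mathrm{poly}(\text{input size})$. This holds with $r=1$ and $\Lambda=2$, both for \textbf{MC-FLP} and for instances whose variables are all continuous.
\end{theorem}

The radius in this theorem may shrink, stay fixed or grow. For bounded $r$ and $\Lambda$, the optimal exponents are therefore
\[
\Theta\Big(\frac1\epsilon+\frac{\kappa^2}{\epsilon^2}\Big)\ \text{ for }\cG,\qquad
\Theta\Big(\frac1\epsilon+\frac{\ln(1+\kappa^2)}{\epsilon^2}\Big)\ \text{ for }\cR .
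\]
Robustness does not change the order of the exponent while $\kappa^2\le\epsilon$. For large $\kappa$, where the two objectives can differ, the minimax form is much cheaper in the worst case, although the variance regularized form is the more convenient one for an MISOCP. Such radii are used in practice: the setting $N=500$, $\xi=10^6$ of \citet{bose} has $\kappa^2=4000$ and $\ln(1+\kappa^2)<8.3$.

\textbf{Sample Size}:
For a probability vector $P$ on $[N]$, let $\Psi_P$ be the objective with all averages taken under $P$ and with the same $\kappa$. Every stratified sample gives an objective of this form.

\begin{theorem}\label{thm:subset}
There is an absolute constant $c>0$ such that for every $S\ge1$ some \textbf{MC-FLP} instance with $\Lambda\le2$ has the following property. For every $\kappa$, both choices of $\Psi$, and every $P$ supported on at most $S$ samples,
\[
\sup_{\bz\in Z}|\Psi_P(\bz)-\Psi(\bz)|\ge c\min\Big\{1,\frac{1+\kappa}{\sqrt S}\Big\}.
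\]
\end{theorem}

\section{Conclusion}
Robust sums of fractions with bounded total Lipschitz constant and few constraints can be solved to any fixed accuracy in polynomial time. Under Gap-ETH we determined the optimal exponent as a function of accuracy and radius, for both robust forms. We also determined, up to logarithms, how many samples are needed to preserve the objective. We do not claim that the dependence on $\Lambda$ and $r$ is optimal. The results are worst-case guarantees with large constants, and we have not compared the method with mixed-integer solvers experimentally.

\appendix

\section{Proof of Lemma~\ref{lem:expand}}
Let $q'=q/(q-1)$. We first show that every $\bw$ admissible in the definition of $\Psi$ satisfies $\|\bw-\one\|_{q'}\le\beta$. This is immediate when $(q,\beta)=(2,\kappa)$. In the other case $\bw\ge0$, so $\|\bw-\one\|_1\le2$. Interpolation gives
\[
\|\bw-\one\|_{q'}\le\|\bw-\one\|_1^{1-2/q}\|\bw-\one\|_2^{2/q}\le2\kappa^{2/q}\le2\sqrt e<4 .
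\]
Since $\Psi(\bF)-\mu(\bF)=\min_{\bw}\mu((\bw-\one)\bF)$, H\"older's inequality yields
\begin{equation}\label{eq:stable}
|\Psi(\bF)-\Psi(\bF')-\mu(\bF-\bF')|\le\beta\|\bF-\bF'\|_q .
\end{equation}

Put $\be=\bv-\bc$. For each pair we have the identity $f(v_i)-f(c_i)=(e_i^n-f(c_i)e_i^d)/v_i^d$. Its right side is at most $|e_i^n|+|e_i^d|$ in absolute value, so $\|f(\bv)-f(\bc)\|_q\le2\|\be\|_q$. The identity also gives
\[
\Big|f(v_i)-f(c_i)-\frac{e_i^n-f(c_i)e_i^d}{c_i^d}\Big|=|f(v_i)-f(c_i)|\frac{|e_i^d|}{c_i^d}\le\frac32\big((e_i^n)^2+(e_i^d)^2\big).
\]
Averaging over $i$, we get $|\mu(f(\bv)-f(\bc))-\Lin_{\bc}(\be)|\le3\|\be\|_2^2\le3\|\be\|_q^2$. Combining these two bounds with \eqref{eq:stable} proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:guess}}
Let $T\bg=\sum_{j,k}g_{jk}\ba_{jk}/\sqrt{\omega_{jk}}$ and $s=\delta/(2\sqrt{q\Lambda})$. We have $\|\ba_{jk}\|_\infty\le\omega_{jk}$ and $\sum_{j,k}\omega_{jk}\le\Lambda$. So each entry of $T\bg$ is a centered Gaussian of variance at most $\Lambda$, and $\bbE\|T\bg\|_q^q\le(q\Lambda)^{q/2}$. By Markov's inequality, the symmetric set
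\[
\Omega=\{\bg:\|T\bg\|_q\le2\sqrt{q\Lambda}\}
\]
has Gaussian measure at least $1-2^{-q}\ge3/4$.

Put $\theta_{jk}=\sqrt{\omega_{jk}}\sum_{k'\ge k}y_{jk'}$. Then $|\btheta|_2^2\le\Lambda$, and telescoping gives $\bar\bu(\by)=\sum_j\bu_j(t_{j0})+T\btheta$. Hence $\widetilde\bc-\bar\bu(\by)=sT(\bg-\btheta/s)$, and the event in the lemma is $\bg-\btheta/s\in\Omega$. By a change of variables, its probability is
\[
e^{-|\btheta|_2^2/(2s^2)}\,\bbE\big[1_\Omega(\bg)e^{-\langle\bg,\btheta\rangle/s}\big]
=e^{-|\btheta|_2^2/(2s^2)}\,\bbE\big[1_\Omega(\bg)\cosh(\langle\bg,\btheta\rangle/s)\big]\ge\tfrac34e^{-2q\Lambda^2/\delta^2},
\]
where the equality uses the symmetry of $\Omega$. \qed

\section{Proof of Lemma~\ref{lem:round}}
\textbf{The Procedure}:
Call $j$ \emph{unsettled} if $\by_j$ has at least two positive entries. While more than $r$ indices are unsettled, select $r+1$ of them. For each selected $j$ take two grid points $t_j\ne t_j'$ of positive mass. There is a nonzero vector $(\zeta_j)$ on the selected indices with
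\[
\sum_j\zeta_j(t_j-t_j')A_j=0,
\]
where $A_j$ is column $j$ of $A$, because this system has $r$ equations and $r+1$ unknowns.

For each selected $j$, move mass $\chi\zeta_j$ from $t_j'$ to $t_j$. The values of $\chi$ that keep all masses non-negative form a bounded interval with $0$ in its interior. Let $\chi$ be a random endpoint of this interval, with probabilities chosen so that its mean is zero. The step preserves $A\bar\bz(\by)$ and reduces the number of positive entries of $\by$. So there are at most $M(H+1)$ steps.

Let $\by'$ be the final mixture. Set $z_j=\bar z_j(\by')$, except that unsettled binary variables are set to $0$. Their columns are non-negative, so $\bz\in Z$. Put $\be_1=\bar\bu(\by')-\bar\bu(\by)$ and $\be_2=\bu(\bz)-\bar\bu(\by')$. Only the at most $r$ unsettled indices contribute to $\be_2$, each by at most $\ell_j$ in sup norm. This proves the bound on $\be_2$.

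\textbf{The Martingale Term}:
The vector $\bar\bu$ evolves as a martingale, so $\bbE\be_1=0$. For $q\ge2$, a fixed vector $\bx$ and a bounded centered random vector $\bv$,
\begin{equation}\label{eq:smooth}
\bbE\|\bx+\bv\|_q^2\le\|\bx\|_q^2+(q-1)\bbE\|\bv\|_q^2 .
\end{equation}
This is the standard smoothness of $L_q$ \citep{pinelis}. It follows from Taylor's formula, since H\"older's inequality bounds the second derivative of $t\mapsto\|\bx+t\bv\|_q^2$ by $2(q-1)\|\bv\|_q^2$.

By Cauchy--Schwarz, one step changes $\bar\bu$ by a vector of squared norm at most $(r+1)\chi^2\sum_j\zeta_j^2\ell_j^2$. In the same step, the conditional expected increase of the potential $\sum_j\ell_j^2|\by_j|_2^2$ is $2\bbE[\chi^2]\sum_j\zeta_j^2\ell_j^2$. The potential always lies in $[0,\sum_j\ell_j^2]$. Summing \eqref{eq:smooth} over the steps gives
\[
\bbE\|\be_1\|_q^2\le\frac{(q-1)(r+1)}2\sum_j\ell_j^2\le qr\sum_j\ell_j^2 .
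\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}
Let $\bz^*$ be optimal and let $\bu^*=\bu(\bz^*)$. We bound the success probability of one trial.

\textbf{A Good Guess}:
Variable $j$ has at most $\lceil\lambda_j/\eta\rceil\le e^{\lambda_j/\eta}$ cells. So with probability at least $e^{-\Lambda/\eta}=e^{-qr\Lambda^2/\delta^2}$, every chosen cell contains $z_j^*$. Condition on such a choice.

Write each $z_j^*$ as a convex combination of its neighboring grid points. This gives a mixture $\by^*$ with $\bar\bz(\by^*)=\bz^*$, which is feasible for \eqref{eq:cp}. It satisfies
\[
\|\bar\bu(\by^*)-\bu^*\|_\infty\le\Lambda/H\le\delta^2 .
\]
By Lemma~\ref{lem:guess}, $\|\widetilde\bc-\bar\bu(\by^*)\|_q\le\delta$ with probability at least $\frac34e^{-2q\Lambda^2/\delta^2}$. Condition on such a guess as well. Then $\|\widetilde\bc-\bu^*\|_q\le2\delta$. This bound survives an additional error of $\delta^2$ in each entry of $\widetilde\bc$, so it suffices to compute the guess in finite precision.

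Projection onto $Q$ does not increase the Euclidean distance of a pair to any point of $Q$. In the plane, the unnormalized Euclidean norm lies between the $\ell_q$ norm and $\sqrt2$ times the $\ell_q$ norm. Therefore
\[
\|\bc-\bu^*\|_q\le3\delta,\qquad\|\bc-\bar\bu(\by^*)\|_q\le4\delta .
\]

\textbf{The Value of the Program}:
Write $\Psi_0=\Psi(f(\bc))$, and let $\by$ be the computed solution of \eqref{eq:cp}. By Lemma~\ref{lem:expand},
\begin{align}
\Psi(\bz^*)&\le\Psi_0+\Lin_{\bc}(\bu^*-\bc)+27\delta^2+6\beta\delta\nonumber\\
&\le\Psi_0+\Lin_{\bc}(\bar\bu(\by^*)-\bc)+29\delta^2+6\beta\delta\nonumber\\
&\le\Psi_0+J(\by^*)+125\delta^2+14\beta\delta\nonumber\\
&\le\Psi_0+J(\by)+126\delta^2+14\beta\delta.\label{eq:upper}
\end{align}

\textbf{The Loss in Rounding}:
Let $\bz$ and $\be=\be_1+\be_2$ be given by Lemma~\ref{lem:round}. Our choice of $\eta$ gives $\bbE\|\be_1\|_q^2\le qr\eta\Lambda=\delta^2$ and $\|\be_2\|_\infty\le r\eta\le\delta^2/2$. Hence
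\[
\bbE\Lin_{\bc}(\be)\ge-\delta^2,\qquad\bbE\|\be\|_q^2\le4\delta^2,\qquad\bbE\|\be\|_q\le2\delta .
\]
Apply Lemma~\ref{lem:expand} to $\bu(\bz)=\bar\bu(\by)+\be\in Q^N$. The triangle inequality and $(x+y)^2\le2x^2+2y^2$ give
\[
\Psi(\bz)\ge\Psi_0+J(\by)+\Lin_{\bc}(\be)-6\|\be\|_q^2-2\beta\|\be\|_q .
\]
Taking expectations and using \eqref{eq:upper},
\[
\bbE[\Psi(\bz^*)-\Psi(\bz)]\le151\delta^2+18\beta\delta\le\epsilon/2 .
\]
The gap is non-negative, so it is at most $\epsilon$ with probability at least $1/2$.

\textbf{The Number of Trials}:
One trial thus succeeds with probability at least $\frac38e^{-(r+2)q\Lambda^2/\delta^2}$. The stated number of trials all fail with probability at most $\alpha$.

It remains to check that $q/\delta^2=O(\cE_\Psi)$. If $(q,\beta)=(2,\kappa)$, then $q/\delta^2=O(1/\epsilon+\kappa^2/\epsilon^2)$. This suffices for $\cG$, and also for $\cR$ because $\kappa^2\le\ln(1+\kappa^2)/\ln2$ when $\kappa\le1$. Otherwise $\beta=4$ and $q=O(\Pi_{\cR})$, so $q/\delta^2=O(\Pi_{\cR}/\epsilon^2)$.

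Each trial, including the evaluation of $\Psi$, takes time polynomial in the input size, $q$ and $H$. The factors depending on $q$ and $H$ are absorbed by the exponential. \qed

\section{Proof of Theorem~\ref{thm:sample}}
Here $C$ denotes absolute constants. Write $\|\cdot\|$ for the normalized Euclidean norm on all samples and $\|\cdot\|_I$ for the one on the list $I$. Let
\[
\cH=\{\bF(\bz)-x\one,\ (x\one-\bF(\bz))^+:\bz\in Z,\ x\in[0,1]\}\subset[-1,1]^N,\qquad
\Delta=\sup_{\bh\in\cH}\big|\|\bh\|_I-\|\bh\|\big| .
\]

\textbf{Reduction to Norms}:
For $\bF\in[0,1]^N$ we have
\[
\mu(\bF)=\tfrac12\big(1+\|\bF\|^2-\|\bF-\one\|^2\big),\qquad\sd(\bF)=\min_{x\in[0,1]}\|\bF-x\one\| .
\]
So sampling changes the mean by at most $2\Delta$ and the standard deviation by at most $\Delta$. It changes $\cG$ by at most $(2+\kappa)\Delta$.

For $\cR$ we use Lemma~1 of \citet{dn21} with $k=2$, which in our notation states that
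\[
\cR(\bF)=\sup_{x\in\bbR}\Big\{x-\sqrt{1+\kappa^2}\,\|(x\one-\bF)^+\|\Big\}.
\]
The norm in this formula is zero for $x\le0$, and sampling changes it by at most $\Delta$ for $x\in[0,1]$. For $x\ge1$ it equals $\sqrt{(x-\mu(\bF))^2+\sd(\bF)^2}$, which changes by at most $3\Delta$. Thus for both objectives
\begin{equation}\label{eq:tonorms}
\sup_{\bz\in Z}|\Psi_I(\bz)-\Psi(\bz)|\le3(1+\kappa)\Delta .
\end{equation}

\textbf{Covering Numbers}:
Restrict the instance to any list of $2S$ samples. In this paragraph take $q=\lceil\log_2(4S)\rceil$ and an arbitrary $\delta>0$. Then $\|\cdot\|_\infty\le2\|\cdot\|_q$ on profiles. Choose grids on the whole ranges of the variables, fine enough that every feasible profile is within $\delta$ of some $\bar\bu(\by)$.

By Lemma~\ref{lem:guess}, the $\|\cdot\|_q$-ball of radius $2\delta$ around any feasible profile contains $\widetilde\bc$ with probability at least $\frac34e^{-2q\Lambda^2/\delta^2}$. Profiles at pairwise distance more than $4\delta$ have disjoint balls, so there are at most $\frac43e^{2q\Lambda^2/\delta^2}$ of them. A maximal such family gives a $16\delta$-net of the vectors $\bF(\bz)$ in sup norm.

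Discretizing $x$ as well, we find that for $t\in(0,2]$ the restriction of $\cH$ to the list has a sup-norm $t$-net of size at most
\begin{equation}\label{eq:cover}
\exp\big(C\Lambda^2\ln(2S)/t^2\big).
\end{equation}
After increasing $C$, every subset of $\cH$ has such a net contained in that subset.

\textbf{Symmetrization and Chaining}:
Let $I=(i_s)_{s\in[S]}$ and let $I'=(i_s')_{s\in[S]}$ be an independent copy. For fixed nonzero $\bh\in\cH$,
\[
\bbE\big|\|\bh\|_{I'}-\|\bh\|\big|\le\frac{\bbE\big|\|\bh\|_{I'}^2-\|\bh\|^2\big|}{\|\bh\|}\le\frac{\|\bh^2\|}{\sqrt S\,\|\bh\|}\le\frac1{\sqrt S}.
\]
Hence $\bbE\Delta\le S^{-1/2}+\bbE\sup_{\bh}|\|\bh\|_I-\|\bh\|_{I'}|$.

Condition on both lists, and swap each pair $i_s,i_s'$ according to an independent uniform sign $\sigma_s$. Swapping preserves the joint law of the lists. It also preserves $\nu(\bh)=(\|\bh\|_I^2+\|\bh\|_{I'}^2)^{1/2}$. For each power of two $\nu\in[S^{-1/2},2]$ define
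\[
W_\nu=\Big\{\big((h_{i_s}^2-h_{i_s'}^2)/\nu\big)_{s\in[S]}:\bh\in\cH,\ \nu(\bh)\le\nu\Big\},\qquad W=\bigcup_\nu W_\nu .
\]
If $\nu(\bh)\le S^{-1/2}$, the two swapped norms of $\bh$ differ by at most $S^{-1/2}$. Otherwise take $\nu$ with $\nu/2<\nu(\bh)\le\nu$, and divide the difference of the squared norms by the sum of the norms. This shows that the norms differ by at most $2\sup_{\bw\in W}|S^{-1}\sum_s\sigma_sw_s|$.

Elements of $W$ have normalized Euclidean norm at most $\sqrt2$. If $\bh$ and $\bh'$ both contribute to $W_\nu$ and are within $t$ in sup norm on the lists, then their images are within
\[
t\big(\|\bh+\bh'\|_I+\|\bh+\bh'\|_{I'}\big)/\nu\le2\sqrt2\,t .
\]
There are $O(\ln(2S))$ values of $\nu$. So the normalized Euclidean covering number $\mathcal N(t)$ of $W\cup(-W)$ also obeys \eqref{eq:cover}, with a larger $C$. Dudley's entropy bound, truncated at scale $S^{-1/2}$ \citep[see][]{sst}, gives
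\[
\bbE_\sigma\sup_{\bw\in W}\Big|\frac1S\sum_s\sigma_sw_s\Big|\le\frac C{\sqrt S}\Big(1+\int_{S^{-1/2}}^{\sqrt2}\sqrt{\ln\mathcal N(t)}\,dt\Big)\le\frac{C\Lambda\ln^{3/2}(2S)}{\sqrt S}.
\]
Together with \eqref{eq:tonorms}, this proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:hard}}
The positive constants $c_1,c_2,c_3$ and the integer $C_0$ below depend only on $\gamma$ and $D$. Given a formula with $n$ variables, $n$ large, put $t=C_0n$ and $(\epsilon,\kappa)=(\epsilon_t,\kappa_t)$.

\textbf{From Clauses to a Residual}:
Add two slack variables per clause, for a total of $m\le(1+2D)n$ variables. Introduce one coordinate for each variable and one for its negation, so that $M=2m$. The only constraint is $\sum_jz_j\le m$. Writing $\tau=\sum_jz_j/M$, this says $\tau\le1/2$.

Consider two kinds of equations. For each variable, its two coordinates sum to $1$. For each clause, the sum of its literals minus its two slacks equals $1$. Write this system as $B\bz=\one$. It has $L_0\le M$ rows, and its columns satisfy $|B_j|_1\le D+1$.

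If the formula is satisfiable, the system has a binary solution with $\tau=1/2$. In the other case, every binary vector violates at least $\gamma n/D$ equations. To see this, read an assignment from the unnegated coordinates. Each violated clause forces a violation of its own equation or of the equation of one of its variables, and no equation is charged more than $D$ times.

Let $L=L_0+M\in[M,2M]$, and let $\one_j$ be the $j$th unit vector of $\bbR^M$. Define
\[
\brho_j(x)=\big(x(B_j-\one/m),\ \min\{x,1-x\}\one_j\big)\in\bbR^L,\qquad\brho(\bz)=\sum_j\brho_j(z_j).
\]
Each $\brho_j$ vanishes at $0$ and is $D'$-Lipschitz in $|\cdot|_1$, where $D'=D+4$. The first part of $\brho(\bz)$ is $B\bz-2\tau\one$. So a satisfiable formula yields a binary $\bz$ with $\tau=1/2$ and $\brho(\bz)=0$.

In the other case, take any $\bz\in[0,1]^M$ with $\tau\in[1/4,1/2]$, and let $\bz'$ be a nearest binary vector. Since $B\bz'-\one$ is integral and $0\le1-2\tau\le1/2$,
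\[
\frac{\gamma n}{2D}\le|B\bz'-2\tau\one|_1\le|B\bz-2\tau\one|_1+(D+1)|\bz-\bz'|_1\le(D+1)|\brho(\bz)|_1 .
\]
Therefore
\begin{equation}\label{eq:res}
|\brho(\bz)|_1\ge c_1M .
\end{equation}

\textbf{The Samples}:
Let $k=\lfloor\log_2(1+\kappa^2)\rfloor$ if $\Psi=\cR$ and $\kappa>1$, and let $k=1$ otherwise. Since $\Pi_\Psi\le2t\epsilon^2$ and $\epsilon_t\to0$, we have $k=o(L)$. Split $[L]$ into $k$ blocks of size at most $2L/k$.

For each block, construct a list of $O((L/k)^2)$ sign vectors such that a uniformly random member has uniform, $4$-wise independent entries \citep{abi}. Add the negatives of these vectors to the list. The samples are all the concatenations $\bs\in\{\pm1\}^L$ of one vector from each list. Their number is
\[
N=2^{O(k\ln(2L/k))}=2^{o(n)}.
\]
Set $\xi=\kappa^2N/2$ and
\[
n_{\bs j}(x)=\frac1M\Big(x+\frac{\langle\bs,\brho_j(x)\rangle}{D'}\Big)\in\Big[0,\frac{2x}M\Big],\qquad d_{\bs j}(x)=\frac1M+n_{\bs j}(x).
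\]
These functions are $2/M$-Lipschitz, so $\Lambda=2$. With binary variables this is an \textbf{MC-FLP} instance with unit demands, unit competitor weights and $V_{\bs j}=n_{\bs j}(1)$. The argument below applies equally to binary and to continuous variables.

With $\varphi(x)=x/(1+x)$, the utilities are
\[
F_{\bs}(\bz)=\varphi(\tau+X),\qquad X=\frac{\langle\bs,\brho(\bz)\rangle}{D'M}=\sum_{b=1}^kX_b,
\]
where $X_b$ is the contribution of block $b$. For a uniformly random sample, the $X_b$ are independent and symmetric. We have $\tau+X\in[0,1]$, and on this interval $\varphi'\ge1/4$ and $\varphi''\le-1/4$.

\textbf{The Gap}:
If the formula is satisfiable, some feasible decision makes every utility equal to $1/3$. Hence $\max_Z\Psi\ge1/3$.

Now consider the other case and any feasible $\bz$. If $\tau<1/4$, Jensen's inequality gives $\Psi(\bz)\le\mu(\bF)\le1/5$. So let $\tau\in[1/4,1/2]$.

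Four-wise independence gives $\|X_b\|_4^4\le3\|X_b\|_2^4$, and hence $\|X_b\|_1\ge\|X_b\|_2/\sqrt3$ by H\"older's inequality. Using Cauchy--Schwarz and \eqref{eq:res},
\[
\|X\|_2^2\ge\frac{|\brho(\bz)|_1^2}{L(D'M)^2}\ge\frac{c_2}M,\qquad
\sum_b\|X_b\|_1\ge\frac{|\brho(\bz)|_1}{\sqrt3D'M}\sqrt{\frac k{2L}}\ge c_2\sqrt{\frac kM}.
\]
The bounds on $\varphi''$ and $\varphi'$ now give
\begin{equation}\label{eq:meansd}
\mu(\bF)\le\frac13-\frac{c_2}{8M},\qquad\sd(\bF)\ge\frac14\sqrt{\frac{c_2}M}.
\end{equation}
For the second inequality, write the variance as half the mean squared difference of two independent copies.

To bound $\cR$, put $\theta=\min\{1,\kappa\}$ and use the weights
\[
\bw=\prod_{b=1}^k(1-\theta\sgn X_b).
\]
They are non-negative and have mean $1$. Moreover $\|\bw-\one\|_2^2\le(1+\theta^2)^k-1\le\kappa^2$, so they are admissible. Independence gives $\mu(\bw X)=-\theta\sum_b\|X_b\|_1$. By concavity of $\varphi$,
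\begin{equation}\label{eq:tilt}
\cR(\bz)\le\varphi(\tau)+\varphi'(\tau)\mu(\bw X)\le\frac13-\frac{c_2}4\sqrt{\frac{\theta^2k}M}.
\end{equation}
When $\Psi=\cR$, our choices satisfy $\theta^2k\ge\Pi_{\cR}/2$. Thus \eqref{eq:meansd} and \eqref{eq:tilt} give, for either objective,
\[
\Psi(\bz)\le\frac13-c_3\max\Big\{\frac1M,\sqrt{\frac{\Pi_\Psi}M}\Big\}.
\]

\textbf{Deciding the Formula}:
At least one of $1/\epsilon$ and $\Pi_\Psi/\epsilon^2$ is at least $t/2=C_0n/2$, while $M\le(2+4D)n$. For large enough $C_0$, the subtracted term above is therefore at least $2\epsilon$. For large $n$ we also have $1/5\le1/3-2\epsilon$.

Consequently, an $\epsilon$-optimal decision has value at least $1/3-\epsilon$ if the formula is satisfiable, and at most $1/3-2\epsilon$ in the other case. An algorithm as in the theorem would distinguish the two cases in time $2^{cC_0n+o(n)}$. For $c=a/(2C_0)$ this contradicts Gap-ETH. \qed

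\section{Proof of Theorem~\ref{thm:subset}}
Let $N=3S+1$. Take one location for each $\bs\in\{\pm1\}^N$, so that $M=2^N$, and allow $M/2$ facilities. Use unit demands, unit competitor weights, and weights $V_{i\bs}=(2+s_i)/(2M)$, where $s_i$ is the $i$th sign of $\bs$. Then $\Lambda\le2$, and $F_i=\varphi(\sum_{\bs}V_{i\bs}z_{\bs})$ with $\varphi(x)=x/(1+x)$.

Let $T\subset[N]$ have odd size and avoid the support of $P$. Open the $M/2$ locations with $\sum_{i\in T}s_i<0$. For $i\notin T$ the total weight is $1/2$, so $F_i=1/3$. Hence $\Psi_P(\bz)=1/3$.

For $i\in T$, symmetry shows that the total weight is
\[
\frac12-\frac{\bbE|\sum_{i'\in T}s_{i'}|}{4|T|}\le\frac12-\frac1{4\sqrt{3|T|}}.
\]
Here the expectation is over uniform signs, and the inequality is the fourth moment bound used in the previous proof. Since $\varphi'\ge4/9$ on $[0,1/2]$, we get $F_i\le1/3-1/(16\sqrt{|T|})$ for $i\in T$.

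First take $|T|=2S+1$. Then $2N/3\le|T|\le3S$, and so
\[
\Psi(\bz)\le\mu(\bF)\le\frac13-\frac1{24\sqrt{3S}}.
\]
Next take $T=\{i\}$. Let $\theta=\min\{1,\kappa/\sqrt N\}$ and $\bw=(1-\theta)\one+\theta N\one_i$, where $\one_i$ is the $i$th unit vector. These weights are non-negative, have mean $1$, and satisfy $\|\bw-\one\|_2=\theta\sqrt{N-1}\le\kappa$. Therefore
\[
\Psi(\bz)\le\mu(\bw\bF)\le\frac13-\frac\theta{16}.
\]
Since $N\le4S$, the larger of these two gaps is at least $c\min\{1,(1+\kappa)/\sqrt S\}$ for an absolute constant $c>0$. \qed

\end{document}
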